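\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}

\title{Measurement-free control of mean-field collective dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much information on the state is needed to steer interacting agents to consensus by additive inputs. We first consider first-order dynamics with a known, nonzero, radial $C^1$ force that is either of short range or has a net attractive tail. For these, Liouville's volume bound is shown to be the only obstruction: we compute the optimal exponential decay rate of the worst-case terminal spread over any ball of initial data, for every number $N$ of agents and every measurement rate, including zero. If the measurement-free rate has a positive limit as $N\to\infty$, every smaller rate is attained, along a periodic sequence of times, by finitely many open-loop signals bounded uniformly in $N$. For short-range forces a Fourier criterion decides whether approximate consensus without measurements takes bounded time or time of order $N$. The first case includes purely repulsive forces. For Cucker--Smale dynamics with a decaying $C^1$ kernel in dimension at least two, one open-loop signal of unrestricted amplitude, applied to any fixed proper subgroup, makes all initial data in a given bounded set flock. In dimension one this fails for integrable kernels.
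\end{abstract}

\tableofcontents

\section{Introduction}
Systems of many interacting agents describe the formation of opinions, flocks and aggregates \cite{HK,CS,DOrsogna}. Left alone, such a system may split into clusters or settle on a ring, and a basic task of control is to bring it to consensus instead. We consider $N$ agents with states $v_i(t)\in\R^d$, a radial kernel $P$ and inputs $u_i(t)\in\R^d$,
\begin{equation}\label{eq:model}
\dot v_i=\frac1N\sum_{j=1}^N P(v_i-v_j)(v_j-v_i)+u_i,\qquad v_i(0)=v_i^0,\qquad i=1,\dots,N.
\end{equation}
Control laws for \eqref{eq:model} and its second-order analogues include sparse feedbacks \cite{CFPT}, localized fields for the kinetic equation \cite{PRT}, transfers between flocks and mills \cite{CKRT}, instantaneous control \cite{HJT}, and feedbacks built on finitely many moments \cite{KMP}. All of them use the state of the individual agent. Either the controller measures it, or the agent evaluates a broadcast field at its own state.

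Since this information is expensive, Albi, Herty, Kalise and Segala \cite{AHKS} asked how often it has to be refreshed; see also \cite{survey}. Their moment-driven predictive control applies a Riccati law in open loop and uses bounds on the mean and variance to schedule the next measurement. In their experiments few updates are enough, and they propose to link future update rules to physical observables. This leaves open how much must be measured at all, and whether macroscopic observations can replace microscopic ones.

Here we answer both questions at the level of exponential rates, when the kernel is known and the control effort is not penalized. Set $F(x)=P(x)x$, $\kappa=\frac1d\operatorname{div}F$, and
\begin{equation}\label{eq:rates}
\Lambda_N=\sup_{x_1,\dots,x_N}\frac{1}{N(N-1)}\sum_{i\ne j}\kappa(x_i-x_j),\qquad
\Lambda=\sup_{\rho}\iint\kappa(x-y)\,d\rho(x)\,d\rho(y),
\end{equation}
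where $\rho$ ranges over compactly supported probability measures. Then $\Lambda_N\to\Lambda$. Suppose that $F$ is nonzero, of class $C^1$, and either of short range or with a net attractive tail; see \eqref{A} and \eqref{B} below. Suppose also that the controller knows only a bound on the initial spread and gathers $\beta$ nats of information per unit time. We prove that the best worst-case standard deviation at time $T$ is
\[
\exp\Big\{-\Big(\Lambda_N+\frac{\beta}{d(N-1)}+o(1)\Big)T\Big\},\qquad T\to\infty,
\]
and that $\Lambda_N>0$ (Theorem \ref{thm:rate}). Approximate consensus at a terminal time therefore needs no measurement, not even of the initial state. If $\Lambda>0$, any rate below $\Lambda$ is reached with a fixed finite number of bounded signals, for all large $N$ and in the mean-field limit (Theorem \ref{thm:uniform}). In that limit, exact observation of the whole density does not improve on $\Lambda$ (Proposition \ref{prop:mf}).

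For short-range forces, $\Lambda>0$ holds exactly when the Fourier transform of $\kappa$ takes a positive value. If $F=\nabla W$ with $W$ integrable, this says that $W$ is not positive definite. The time to approximate consensus is then bounded in $N$, and otherwise it is of order $N$. Thus agents repelling each other through $W=e^{-|x|^4}$ can be gathered in bounded time, while those with $W=e^{-|x|^2}$ cannot. For Cucker--Smale dynamics with a decaying $C^1$ kernel that is largest at the origin, the volume bound is again attained if $d\ge2$. Here one signal of unrestricted amplitude, acting on one subgroup, is enough (Theorem \ref{thm:CS}).

Several of our tools are classical. The lower bounds are volume and entropy arguments of the kind used for data-rate limits \cite{TL,NEMM}. Reshaping a nonlinearity by fast inputs is the principle of dither and vibrational control \cite{ZS,Meerkov}. For linear systems with oscillating or random coefficients the trace is known to be the obstruction \cite{Meerkov,ACW}, and our local step adapts that idea. The aim of removing uncertainty by motion alone comes from sensorless manipulation \cite{EM}. Noise-induced quasi-consensus of finitely many opinions is studied in \cite{SCH}. The condition $\Lambda\le0$ is Ruelle's stability \cite{Ruelle} for the potential $-\kappa$, a notion used for swarms in \cite{DOrsogna}, and positive definiteness also governs clustering at equilibrium \cite{Likos,CGPS}.

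The main new step is global. An unknown population, spread over many interaction lengths, must be brought close to consensus in a time independent of $N$. We do this in two stages. First the bulk, which hardly moves, compresses a small subgroup. Then that subgroup holds itself together and attracts the bulk.

Section \ref{sec:control} introduces the controls and their averaged dynamics. Section \ref{sec:lower} contains the lower bounds and Section \ref{sec:free} the matching construction. Second-order dynamics are treated in Section \ref{sec:CS}. Section \ref{sec:ex} applies the results to the models of \cite{AHKS} and to pure repulsion.

\section{Open-loop control of an interacting multi-agent system}\label{sec:control}
We treat finite and infinite systems together. A \emph{population} is a probability space $(\Omega,d\omega)$, and $|S|$ denotes the mass of $S\subset\Omega$. A configuration is a bounded measurable map $v:\Omega\to\R^d$. We write $v_*=v(\omega_*)$ and
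\[
\|v\|=\sup_\Omega|v|,\qquad m_1[v]=\int v\,d\omega,\qquad \sigma^2[v]=\int|v-m_1[v]|^2\,d\omega .
\]
The dynamics are
\begin{equation}\label{eq:dyn}
\dot v=-\int F(v-v_*)\,d\omega_*+u,\qquad v(0)=v^0,
\end{equation}
where $u$ is piecewise continuous in time with values in the space of configurations. The uniform measure on $\{1,\dots,N\}$ gives \eqref{eq:model}. A non-atomic $\Omega$ gives the mean-field equation in Lagrangian form. For first-order dynamics we always assume that
\begin{equation}\label{A}\tag{\textbf A}
P\text{ is radial, continuous and bounded from below, and }F\in C^1(\R^d;\R^d).
\end{equation}
Thus $F$ is odd, $DF$ is even and symmetric, and $\kappa(0)=P(0)$. By the divergence theorem, $P(x)$ is the average of $\kappa$ over the ball of radius $|x|$ centred at $0$. Our global results require
\begin{equation}\label{B}\tag{\textbf B}
\begin{aligned}
&\text{either (B1)}&& DF\in L^1(\R^d)\ \text{ and }\ |x|^dP(x)\to0\text{ as }|x|\to\infty,\\
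&\text{or (B2)}&& \min(\kappa,0)\in L^1(\R^d)\ \text{ and }\ \textstyle\int\kappa\,dx\in(0,\infty].
\end{aligned}
\end{equation}
We refer to (B1) as short range and to (B2) as a net attractive tail.

\begin{lem}[Maximum principle]\label{lem:max}
Let $S\subset\Omega$ and $\gamma\in\R$. Suppose that on $S$
\[
\dot z=\int_S q(\omega,\omega_*)(z_*-z)\,d\omega_*-\gamma z+e,
\]
with $q$ bounded and nonnegative, where $\dot z$ is a right derivative in the supremum norm. Then the upper right derivative satisfies $D^+\sup_S|z|\le-\gamma\sup_S|z|+\sup_S|e|$.
\end{lem}
\begin{proof}
For small $h>0$, the value of $z+h\dot z-he$ at $\omega\in S$ is a combination of values of $z$ on $S$ with nonnegative weights of total mass $1-h\gamma$.
\end{proof}

If $P\ge-c$, the lemma applies to \eqref{eq:dyn} with $q=P+c$, $\gamma=-c$ and $e=u-c\,m_1[v]$. Solutions therefore exist for all $t\ge0$.

\subsection{Stirring controls and averaged dynamics}
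Split $\Omega$ into groups $\Omega_1,\dots,\Omega_M$, without reference to the state. Let $a=a(\omega)$ be the group of $\omega$, and $a_*=a(\omega_*)$. Given a continuous, piecewise affine curve $\xi=(\xi_1,\dots,\xi_M)$ in $(\R^d)^M$ with $\xi(0)=0$, we send to group $a$ the signal
\begin{equation}\label{eq:u}
u_a(t)=\dot\xi_a(t)+\sum_{b=1}^M|\Omega_b|\,F(\xi_a(t)-\xi_b(t)).
\end{equation}
The deviation $z=v-m_1[v^0]-\xi_a$ solves
\begin{equation}\label{eq:z}
\dot z=G_{\xi(t)}(z),\qquad G_\xi(z)=-\int\big[F(\xi_a-\xi_{a_*}+z-z_*)-F(\xi_a-\xi_{a_*})\big]\,d\omega_* .
\end{equation}
Since $F$ is odd, $G_\xi(z)$ has mean zero. Hence $z$ has mean zero at all times, which is understood from now on. We call $\xi$ a \emph{loop} of duration $T$ if $\xi(0)=\xi(T)=0$. At the end of a loop, $z$ is the deviation from consensus.

We design loops through their occupation measures. For a bounded random vector $Y$ in $\R^d$ put
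\[
F_Y(x)=\E\big[F(x+Y)-F(Y)\big].
\]
A bounded random vector $X=(X_1,\dots,X_M)$ defines the \emph{averaged dynamics}
\begin{equation}\label{eq:avg}
\dot{\bar z}=\bar G(\bar z):=\E\,G_X(\bar z)=-\int F_{aa_*}(\bar z-\bar z_*)\,d\omega_*,\qquad F_{ab}=F_{X_a-X_b}.
\end{equation}
The randomness is only a design device. The resulting controls are deterministic.

\begin{lem}[Averaging]\label{lem:avg}
Given $X$ and $T,R,\eps>0$, there is a loop of duration $T$ with the following property, for every population and every partition into $M$ groups. If $\bar z$ solves \eqref{eq:avg} and $\|\bar z\|\le R$ on $[0,T]$, then the solution of \eqref{eq:z} with $z(0)=\bar z(0)$ satisfies $\|z-\bar z\|\le\eps\|z(0)\|$ on $[0,T]$.
\end{lem}
\begin{proof}
We may take $\eps<1$. Let $\mathcal B$ be a closed ball centred at $0$ that contains the values of $X$. For $\xi\in\mathcal B$ the maps $G_\xi$ vanish at $0$ and have a common Lipschitz constant $\ell$ on $\{\|z\|\le2R\}$. On that set the maps $\xi\mapsto G_\xi(z)/\|z\|$ are equicontinuous on $\mathcal B$, because $F(y+x)-F(y)=\int_0^1DF(y+sx)x\,ds$. These bounds do not depend on the population or the partition.

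Fix $\delta>0$ and cut $\mathcal B$ into finitely many small cells. Let $\zeta$ be a $1$-periodic, piecewise affine curve in $\mathcal B$, with $\zeta(0)=0$, that rests in each cell for a time close to its probability. We can arrange that
\[
\Big\|\int_0^1G_{\zeta(s)}(z)\,ds-\bar G(z)\Big\|\le\delta\|z\|\qquad\text{for }\|z\|\le2R .
\]
Set $\xi(t)=\zeta(t/h)$ with $T/h\in\mathbb N$. We have $\|\bar z\|\le e^{\ell T}\|z(0)\|$ and $\|\dot{\bar z}\|\le\ell\|\bar z\|$. Freezing $\bar z$ on each period gives, for $t\le T$,
\[
\Big\|\int_0^t(G_{\xi(s)}-\bar G)(\bar z(s))\,ds\Big\|\le e^{\ell T}(\delta T+2\ell^2hT+2\ell h)\|z(0)\| .
\]
By Gronwall's inequality, $\|z-\bar z\|$ is at most $e^{\ell T}$ times this bound as long as $\|z\|\le2R$. For small $\delta$ and $h$ the result is below $\eps\|z(0)\|$, so $\|z\|$ never reaches $2R$.
\end{proof}

Stirring does not change the force inside a group, since $F_{aa}=F$. We use two kinds of partition for which this is harmless.

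\paragraph{Individual signals.} There are $N$ agents and each is its own group. The terms with $a=a_*$ in \eqref{eq:avg} vanish.

\paragraph{Balanced partitions.} The masses satisfy $\frac1{2M}\le|\Omega_a|\le\frac2M$. Such a partition exists for every system of $N\ge M$ agents and every non-atomic population. Replacing $F_{aa}$ by another function $\tilde F$ changes $\bar G(z)$ by at most
\begin{equation}\label{eq:diag}
\frac2M\sup_{|x|\le2\|z\|}|F(x)-\tilde F(x)| .
\end{equation}

\subsection{Effective interactions}
Under (B1) we write $\hat\kappa(k)=\int\kappa(x)\cos(k\cdot x)\,dx$, and likewise for $DF$. For $k\ne0$, $s\in[-1,1]$ and $\theta\in[0,2\pi]$, let $\rho^L_{k,s,\theta}$ be the probability measure on $[0,L]^d$ with density proportional to $1+s\cos(k\cdot x+\theta)$.

\begin{lem}\label{lem:eff}
\begin{enumerate}
\item[(a)] Assume (B2) and let $D>0$. Let $Y$ be the difference of two independent points, uniform in the ball of radius $L$. If $L$ is large, then $F_Y(x)=\tilde P(x)x$, where $\tilde P$ is continuous and strictly positive on $\{|x|\le D\}$.
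\item[(b)] Assume (B1). Let $\theta$ be uniform on $[0,2\pi]$. Given $\theta$, let $Y$ be the difference of independent points with laws $\rho^L_{k,s,\theta}$ and $\rho^L_{k,s',\theta}$. Then, as $L\to\infty$,
\[
L^dF_Y(x)\longrightarrow ss'\,\frac{d\,\hat\kappa(k)}{2|k|^2}\,\sin(k\cdot x)\,k\qquad\text{in }C^1_{\rm loc}(\R^d).
\]
\end{enumerate}
\end{lem}
\begin{proof}
(a) The vector $Y$ has density $L^{-d}\phi(y/L)$, where $\phi$ is radial, continuous and bounded, and $\phi(0)>0$. Hence $F_Y$ commutes with orthogonal maps and has the form $\tilde P(x)x$. The coefficient $\tilde P$ is a ball average of
\[
\frac1d\operatorname{div}F_Y(x)=L^{-d}\int\kappa(y)\,\phi\Big(\frac{y-x}{L}\Big)\,dy .
\]
Let $L\to\infty$ while $x$ varies in $\{|x|\le D\}$. Apply Fatou's lemma to the positive part of $\kappa$ and dominated convergence to its negative part. The lower limit of the integral is at least $\phi(0)\int\kappa>0$.

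(b) The normalizing constants are $L^d(1+O(1/L))$, uniformly in $\theta$. Averaging over $\theta$ shows that $Y$ has density
\[
L^{-d}\phi(y/L)\Big[1+\frac{ss'}2\cos(k\cdot y)+O(1/L)\Big],\qquad \phi(y)=\prod_{l=1}^d(1-|y_l|)_+ .
\]
By (B1) and the divergence theorem, $\int DF=0$. Since $DF$ is even and integrable, dominated convergence gives
\[
L^dDF_Y(x)\to\frac{ss'}2\cos(k\cdot x)\,\widehat{DF}(k)
\]
locally uniformly. Each row of $DF$ is a gradient, so each row of $\widehat{DF}(k)$ is parallel to $k$. This matrix is symmetric with trace $d\hat\kappa(k)$, and thus equals $d\hat\kappa(k)\,k\otimes k/|k|^2$. We conclude by integrating from $F_Y(0)=0$.
\end{proof}

\begin{prop}[Properties of the rates]\label{prop:rates}
The quantities \eqref{eq:rates} satisfy
\begin{equation}\label{eq:LN}
P(0)\le\Lambda\le\Lambda_N\le\Lambda+\frac{\Lambda-P(0)}{N-1}.
\end{equation}
Under (B2), $\Lambda>0$. Under (B1), $\Lambda>0$ if $\hat\kappa(k)>0$ for some $k$, and $\Lambda=0$ otherwise.
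\end{prop}
\begin{proof}
The first inequality follows by taking a Dirac mass, and the second by sampling $x_1,\dots,x_N$ independently from $\rho$. Empirical measures give $(N-1)\Lambda_N+P(0)\le N\Lambda$, which is the third.

If $Y$ is the difference of two conditionally independent points with the same conditional law, then $\frac1d\operatorname{tr}DF_Y(0)=\E\kappa(Y)\le\Lambda$. Both positivity claims therefore follow from Lemma \ref{lem:eff}, with $s=s'=1$ in part (b); note that $\hat\kappa(0)=0$. If (B1) holds and $\hat\kappa\le0$, Plancherel's formula gives $\iint\kappa\,d\rho\,d\rho\le0$ for smooth $\rho$, and then for all $\rho$ by mollification. Uniform measures on large cubes show that the supremum is $0$.
\end{proof}

\section{Lower bounds on the decay of moments}\label{sec:lower}
\subsection{Finitely many agents}
Consider a controller whose complete record of measurements on $[0,T]$ takes at most $e^{I}$ values. Whatever it measures, and whenever it does so, it produces at most $e^I$ different inputs. Its worst-case error is therefore at least
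\[
\mathcal E_N(T,R,I)=\inf_{\#\mathcal U\le e^I}\ \sup_{\|v^0-m_1[v^0]\|\le R}\ \min_{u\in\mathcal U}\ \sigma[v(T)],
\]
where $\mathcal U$ ranges over nonempty sets of controls for \eqref{eq:model}. The case $I=0$ is open-loop control with no measurement.

\begin{prop}\label{prop:lower}
Assume \eqref{A}, let $N\ge2$ and put $n=d(N-1)$. Then, for $T>0$,
\[
\mathcal E_N(T,R,I)\ge\frac R{12}\exp\Big\{-\Lambda_NT-\frac In\Big\}.
\]
\end{prop}
\begin{proof}
The centred state $v-m_1[v]$ solves a closed equation in the $n$-dimensional space $\mathcal X$ of mean-zero configurations. The interaction field takes values in $\mathcal X$ and is invariant under common translations. Its divergence on $\mathcal X$ is therefore its full divergence,
\begin{equation}\label{eq:div}
-\frac dN\sum_{i\ne j}\kappa(v_i-v_j)\ge-n\Lambda_N .
\end{equation}
For a fixed control, the flow on $\mathcal X$ is injective and has Jacobian at least $e^{-n\Lambda_NT}$.

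The set $\{\sigma\le\eps\}\subset\mathcal X$ is a Euclidean ball of radius $\eps\sqrt N$. Its volume is at most $(2\pi eN\eps^2/n)^{n/2}\le(6\eps/\sqrt d)^n$. Put $s=R/(2\sqrt d)$. The set $\{\|v\|\le R\}\subset\mathcal X$ contains the orthogonal projection of $[-s,s]^n\times\{v_N=0\}$, whose volume is $N^{-d/2}(2s)^n\ge s^n$. If $\mathcal U$ achieves the error $\eps$, this set is covered by at most $e^I$ preimages of the ball. Hence $s^n\le e^{I+n\Lambda_NT}(6\eps/\sqrt d)^n$.
\end{proof}

\subsection{The mean-field limit}
As in \cite{AHKS}, we describe an open-loop control through the joint law of the state $v$ and a label $w$. The label collects all that the controller knows about the individual agent, for instance its group or its last measured state. We denote by $h(t,v|w)$ the conditional density of the state and by $g(t)$ its law.

\begin{prop}\label{prop:mf}
Assume \eqref{A} and $\Lambda<\infty$. Let the initial conditional densities be supported in a fixed ball and bounded by $h_{\max}$. Then, for every control of the form $u=u(t,w)$,
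\[
\sigma^2[v(t)]\ge\frac d{2\pi e}\,h_{\max}^{-2/d}\,e^{-2\Lambda t}.
\]
\end{prop}
\begin{proof}
For fixed $w$, the density $h$ is transported by the $C^1$ field $-F*g+u(t,w)$. Along a trajectory, $\frac{d}{dt}\log h=d\,(\kappa*g)$. Averaging over the population gives
\[
\int\log h(t,v(t)|w)\,d\omega\le\log h_{\max}+d\int_0^t\!\!\iint\kappa(x-y)\,g(s,dx)\,g(s,dy)\,ds\le\log h_{\max}+d\Lambda t .
\]
Compare each $h(t,\cdot|w)$ with the Gaussian of mean $m_1[v(t)]$ and covariance $\sigma^2[v(t)]\Id/d$. Since relative entropy is nonnegative, the left side is at least $-\frac d2\log(2\pi e\,\sigma^2[v(t)]/d)$.
\end{proof}

\begin{remark}[Macroscopic observations]
The mean-field evolution is deterministic. A control computed from the label and from exact, continuous observation of $g$ is thus of the form $u(t,w)$. Moments can indicate when to measure the agents again, as in \cite{AHKS}. They cannot replace those measurements if a rate above $\Lambda$ is required. The proposition does not concern fields $u(t,v)$, for which each agent senses its own state.
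\end{remark}

\section{Measurement-free control}\label{sec:free}
We now show that the rates of Section \ref{sec:lower} are attained. The control consists of a capture loop, which brings all admissible initial data close to consensus, and a contraction loop, which is then repeated.

\subsection{Contraction near consensus}
\begin{prop}\label{prop:local}
Assume \eqref{A} and $0<\lambda<\Lambda$. There is $r>0$ such that, for every large $M$, some loop of duration $1$ satisfies
\begin{equation}\label{eq:contr}
\|z(1)\|\le e^{-\lambda}\|z(0)\|,\qquad \sup_{0\le t\le1}\|z(t)\|\le2\|z(0)\|,
\end{equation}
for all balanced partitions and all $\|z(0)\|\le r$. For $N$ agents with individual signals, such an $r$ and such a loop exist whenever $0<\lambda<\Lambda_N$.
\end{prop}
\begin{proof}
Let $Q$ be uniform on the orthogonal group. In the balanced case take $X_a=Qx_a$, where the $x_a$ are independent, with a law $\rho$ satisfying $\iint\kappa\,d\rho\,d\rho>\lambda$. For individual signals take $X_a=Qx_{\varsigma(a)}$, where $\varsigma$ is a uniform permutation and $x_1,\dots,x_N$ give a value above $\lambda$ in \eqref{eq:rates}. In both cases $Q$ is independent of the other variables.

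The law of $Y=X_a-X_b$ is the same for all $a\ne b$ and is orthogonally invariant. The matrix $DF_Y(0)=\E\,DF(Y)$ commutes with all orthogonal maps. It therefore equals $\lambda_2\Id$, where $\lambda_2=\E\kappa(Y)>\lambda$. Fix $\lambda_1\in(\lambda,\lambda_2)$ and choose $r$ so that
\[
|F_Y(x)-\lambda_2x|\le\tfrac14(\lambda_2-\lambda_1)|x|\qquad\text{for }|x|\le4r .
\]
Since $\bar z$ has mean zero, \eqref{eq:avg} and \eqref{eq:diag} give
\[
\dot{\bar z}=-\lambda_2\bar z+e,\qquad \|e\|\le\big(\tfrac12(\lambda_2-\lambda_1)+C/M\big)\|\bar z\|,
\]
while $\|\bar z\|\le2r$. The term $C/M$ is absent for individual signals. In the balanced case we take $M$ large. Then $\|\bar z(t)\|\le e^{-\lambda_1t}\|\bar z(0)\|$, and we apply Lemma \ref{lem:avg} with $\eps=e^{-\lambda}-e^{-\lambda_1}$.
\end{proof}

\subsection{Capture of an unknown population}
\paragraph{Synthesis of a linear force.} Assume (B1). Let $0<k_-<k_+$ be such that $\hat\kappa\ne0$ on $\{k_-\le|k|\le k_+\}$. Given $0<r\le R$, put
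\begin{equation}\label{eq:eta}
\eta=\frac{\min\{r,1/k_+\}}{10\sqrt d},\qquad \tau=\log\frac{2R}{\eta}.
\end{equation}
The function $y$ lies in the closed span of $\{\sin ky:k_-\le k\le k_+\}$ in $C[-4R,4R]$. Indeed, if a signed measure annihilates these sines, then its sine transform is entire and vanishes identically. Differentiating at $k=0$ shows that the measure annihilates $y$, and the claim follows from the Hahn--Banach theorem. Hence there are $k_1,\dots,k_J\in[k_-,k_+]$ and real numbers $c_j$ such that
\begin{equation}\label{eq:H}
H(y):=\sum_{j=1}^Jc_j\gamma_j\sin k_jy,\qquad \gamma_j:=\frac{\hat\kappa(k_je_1)}{2Jk_j},\qquad |H(y)-y|\le\eta\ \text{ for }|y|\le4R .
\end{equation}

Assign amplitudes $s_a^1,\dots,s_a^J\in[-1,1]$ to each group. Draw $j\in\{1,\dots,J\}$, $l\in\{1,\dots,d\}$ and $\theta\in[0,2\pi]$ uniformly and independently. Given these, draw the $X_a$ independently with laws $\rho^L_{k_je_l,s_a^j,\theta}$. By Lemma \ref{lem:eff}(b), for $a\ne b$ the $l$-th component of the averaged force satisfies
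\begin{equation}\label{eq:synth}
L^d\,F_{ab}(x)\cdot e_l\longrightarrow\sum_{j=1}^Js_a^js_b^j\,\gamma_j\sin k_jx_l\qquad\text{locally uniformly as }L\to\infty .
\end{equation}
The coefficients $c_j$ may have either sign. We therefore produce $H$ between groups with different amplitudes.

\begin{prop}[Capture, uniformly in the population]\label{prop:capture}
Assume \eqref{A}, \eqref{B} and $\Lambda>0$, and let $0<r\le R$. For every large $M$ there is a loop that maps $\{\|z\|\le R\}$ into $\{\|z\|\le r\}$ for all balanced partitions.
\end{prop}
\begin{proof}
Assume first (B2). Take the $X_a$ independent and uniform in a large ball. By Lemma \ref{lem:eff}(a), for $a\ne b$ we have $F_{ab}(x)=\tilde P(x)x$ with $\tilde P\ge\gamma>0$ on $\{|x|\le4R\}$. Lemma \ref{lem:max} with $q=\tilde P-\gamma$, together with \eqref{eq:diag}, gives $D^+\|\bar z\|\le-(\gamma-C/M)\|\bar z\|$ while $\|\bar z\|\le2R$. For large $M$ we conclude by Lemma \ref{lem:avg}.

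Now assume (B1). By Proposition \ref{prop:rates} we can choose $k_\pm$ so that all $\gamma_j$ are positive. Set
\[
K(y)=\sum_j\gamma_j\sin k_jy,\qquad \tilde K(y)=\sum_jc_j^2\gamma_j\sin k_jy,
\]
and let $S$ bound $|H|$, $|K|$ and $|\tilde K|$ on $\R$. Fix $m\in(0,1/8)$ so small that
\begin{equation}\label{eq:m}
\sqrt m\max_j|c_j|\le1,\qquad 16Rm+(4S+1)\sqrt m\le\frac\eta2,\qquad \tau(5S+1)\sqrt m\le\frac R2 .
\end{equation}
For $M\ge1/m$, let the \emph{nucleus} $B$ be the union of the first $\lceil mM\rceil$ groups, and let $A=\Omega\setminus B$ be the \emph{bulk}. Then $m/2\le|B|\le4m$. We use the amplitudes $s_a^j=1$ in $B$ and $s_a^j=\alpha c_j$ in $A$, with a parameter $0<\alpha\le\sqrt m$.

Let $y$ denote any one component of $\bar z$, and let a prime denote differentiation in the slow time $t/L^d$. As long as all components of $\bar z$ are bounded by $2R$, \eqref{eq:synth} and \eqref{eq:diag} give
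\begin{subequations}\label{eq:two}
\begin{align}
y'&=-\int_BK(y-y_*)\,d\omega_*-\alpha\int_AH(y-y_*)\,d\omega_*+e&&\text{on }B,\label{eq:twoB}\\
y'&=-\alpha\int_BH(y-y_*)\,d\omega_*-\alpha^2\int_A\tilde K(y-y_*)\,d\omega_*+e&&\text{on }A,\label{eq:twoA}
\end{align}
\end{subequations}
with $|e|\le\delta$. Only two sets of amplitudes occur. Hence any prescribed $\delta>0$ is obtained by taking first $L$ and then $M$ large. Since $y$ has mean zero, $\int_A(y-y_*)\,d\omega_*=y-\int_B(y-y_*)\,d\omega_*$, and \eqref{eq:H} yields
\begin{equation}\label{eq:bulk}
\Big|\int_AH(y-y_*)\,d\omega_*-y\Big|\le\eta+16Rm .
\end{equation}

\emph{Stage 1: the bulk compresses the nucleus.} Take $\alpha=\sqrt m$ and $\delta=m$. On $B$, \eqref{eq:twoB}, \eqref{eq:bulk} and \eqref{eq:m} give
\[
y'=-\alpha(y+e_B),\qquad |e_B|\le\eta+16Rm+(4S+1)\sqrt m\le2\eta .
\]
On $A$ we have $|y'|\le\alpha(5S+1)\sqrt m$. Run this stage for the slow time $\tau/\alpha$. Throughout it, $|y|\le R$ on $B$ and $|y|\le3R/2$ on $A$, so \eqref{eq:two} remains valid. At its end, $|y|\le Re^{-\tau}+2\eta\le3\eta$ on $B$. We realize the stage by a loop with error at most $\eta$, using Lemma \ref{lem:avg}. After this loop each component of $z$ is bounded by $4\eta$ on $B$ and by $7R/4$ on $A$.

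\emph{Stage 2: the nucleus attracts the bulk.} Restart the averaged dynamics from this state. Choose $\alpha\le\sqrt m$ with $\alpha S\le\eta m/2$, and take $\delta=\alpha\eta m/2$. Suppose that $|y|\le5\eta$ on $B$. Then $k_j|y-y_*|\le1$ for pairs in $B$. Because all $\gamma_j$ are positive, $K(y-y_*)=q\cdot(y-y_*)$ with $q$ bounded and nonnegative. By \eqref{eq:twoB}, \eqref{eq:bulk} and Lemma \ref{lem:max},
\[
D^+\sup_B|y|\le-\alpha\Big(\sup_B|y|-2\eta\Big).
\]
The bound $|y|\le4\eta$ on $B$ therefore persists. Next, $\alpha^2S$ and $\delta$ are both at most $\alpha|B|\eta$. So \eqref{eq:twoA} and \eqref{eq:H} give, on $A$,
\[
y'=-\alpha|B|\,(y+e_A),\qquad |e_A|\le\eta+4\eta+2\eta=7\eta .
\]
Since $7\eta<R$, we have $|y|\le7R/4$ throughout, and \eqref{eq:two} remains valid. After the slow time $2\tau/(\alpha m)$ we have $|y|\le2Re^{-\tau}+7\eta=8\eta$ on $A$. We realize this stage by a second loop with error at most $\eta$. Then $\|z\|\le9\sqrt d\,\eta\le r$.

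Both stages work for every sufficiently large $M$, so the two loops can be concatenated.
\end{proof}

The sign of $\hat\kappa$ was used only to hold the nucleus together. A single agent needs no such force, and this gives a slower construction for all kernels in our class.

\begin{prop}[Capture with individual signals]\label{prop:captureN}
Assume \eqref{A}, \eqref{B} and $P\not\equiv0$, and let $0<r\le R$. For each $N\ge2$ there is a loop with individual signals that maps $\{\|z\|\le R\}$ into $\{\|z\|\le r\}$. Its duration is at most $CN$, where $C$ does not depend on $N$.
\end{prop}
\begin{proof}
Under (B2) the first paragraph of the previous proof applies, without the term $C/M$. Assume (B1). Since $P\not\equiv0$, also $\kappa\not\equiv0$, so suitable $k_\pm$ exist. Let $(Z,Z')$ be the two-group vector of \eqref{eq:synth} with amplitudes $1$ and $\alpha c_j$, where $\alpha=1/\max_j|c_j|$. Fix $L$ so large that, with $\gamma=\alpha L^{-d}$,
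\[
|F_{\pm(Z-Z')}(x)-\gamma x|\le2\sqrt d\,\gamma\eta\qquad\text{for }|x|\le4R .
\]
These choices do not involve $N$.

Choose $\lfloor N/2\rfloor$ disjoint ordered pairs of agents uniformly at random. Two given agents are paired with probability $p_N\ge1/N$. Give each pair an independent copy of $(Z+U,Z'+U)$, where $U$ is independent of $(Z,Z')$ and uniform on $[0,L']^d$. An unpaired agent receives an independent copy of $U$.

If $a$ and $b$ are not paired, $X_a-X_b$ has conditional density at most $(L')^{-d}$. This event contributes at most $(L')^{-d}\|DF\|_{L^1}|x|$ to $F_{ab}(x)$. For large $L'$ we thus obtain
\[
\dot{\bar z}=-p_N\gamma(\bar z+e),\qquad\|e\|\le3\sqrt d\,\eta,
\]
while $\|\bar z\|\le2R$. At time $\tau N/\gamma$ we have $\|\bar z\|\le4\sqrt d\,\eta\le r/2$. Lemma \ref{lem:avg} completes the proof.
\end{proof}

\subsection{Optimal rates}
The complete procedure is summarized in Algorithm \ref{alg}. No step reads the state.

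\begin{algorithm}[ht]
\caption{Measurement-free control}\label{alg}
\begin{algorithmic}
\STATE 0. Fix a bound $R$ on the initial spread and a rate $0<\lambda<\Lambda$.
\STATE 1. Take the radius $r\le R$ from Proposition \ref{prop:local}.
\STATE 2. Take $M$ large enough for Propositions \ref{prop:local} and \ref{prop:capture}, and any balanced partition.
\STATE 3. Apply \eqref{eq:u} along the capture loop, and let $t_*$ be its duration.
\STATE 4. Apply \eqref{eq:u} along the contraction loop, repeated with period $1$.
\end{algorithmic}
\end{algorithm}

\begin{thm}[Consensus without measurements]\label{thm:uniform}
Assume \eqref{A} and \eqref{B}, and let $0<\lambda<\Lambda$ and $R>0$. There are $M$, $C$, $t_*$ and a curve $\xi:[0,\infty)\to(\R^d)^M$, depending only on $P$, $d$, $\lambda$ and $R$, with the following property. For every population with a balanced partition into $M$ groups, the signals \eqref{eq:u} are bounded by $C$, and every solution with $\|v^0-m_1[v^0]\|\le R$ satisfies
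\[
\|v(t_*+j)-m_1[v^0]\|\le Re^{-\lambda j},\qquad j=0,1,2,\dots
\]
This covers all systems with $N\ge M$ agents and the mean-field equation. Without \eqref{B}, the statement holds for sufficiently small $R$.
\end{thm}
\begin{proof}
Apply Algorithm \ref{alg}. Proposition \ref{prop:capture} gives $\|z(t_*)\|\le r\le R$, and \eqref{eq:contr} can then be iterated. At the times $t_*+j$ we have $\xi=0$, so $z=v-m_1[v^0]$. The curve $\xi$ is piecewise affine and eventually periodic. Hence $\xi$, $\dot\xi$ and the signals are bounded independently of the population. If $R$ is at most the radius of Proposition \ref{prop:local}, no capture loop is needed and \eqref{B} is not used.
\end{proof}

For $0<\eps<R/12$, the time needed to reach approximate consensus without measurements is
\[
T_N=\inf\{T>0:\ \mathcal E_N(T,R,0)\le\eps\}.
\]

\begin{thm}[Exact rate and dichotomy]\label{thm:rate}
Assume \eqref{A}, \eqref{B} and $P\not\equiv0$, and let $R>0$.
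\begin{enumerate}
\item[(i)] For every $N\ge2$ we have $\Lambda_N\in(0,\infty]$, and for every $\beta\ge0$
\[
\lim_{T\to\infty}-\frac1T\log\mathcal E_N(T,R,\beta T)=\Lambda_N+\frac{\beta}{d(N-1)} .
\]
This rate is approached by causal controllers that measure at a single time, and by open-loop controls if $\beta=0$.
\item[(ii)] If (B2) holds, or if (B1) holds and $\hat\kappa$ takes a positive value, then $\sup_NT_N<\infty$.
\item[(iii)] If (B1) holds and $\hat\kappa\le0$, then $cN\le T_N\le CN$ for all $N\ge2$, with positive constants independent of $N$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Proposition \ref{prop:captureN} with $r<R/12$ is compatible with Proposition \ref{prop:lower} only if $\Lambda_N>0$. Proposition \ref{prop:lower} also bounds the upper limit by the stated value.

For the converse let $0<\lambda<\Lambda_N$, $n=d(N-1)$, and let $T$ be large. Apply the loop of Proposition \ref{prop:captureN}, and then repeat that of Proposition \ref{prop:local} up to a time $t'$ with $1\le T-t'<2$. At that time $\|v-m_1[v]\|\le\varrho:=Ce^{-\lambda T}$. The $n$ coordinates of the vectors $v_i-v_N$, $i<N$, lie in $[-2\varrho,2\varrho]$. Measure each of them with $\nu=\lfloor e^{\beta T/n}\rfloor$ equal cells. The record takes at most $e^{\beta T}$ values, and nothing is measured if $\beta=0$.

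The cell centres define an estimate $\tilde v$ with $\|v(t')-v_N(t')-\tilde v\|\le2\sqrt d\,\varrho/\nu$. On $[t',T]$ apply the control that moves $\tilde v$ to $0$ along a straight line. Translation invariance and Gronwall's inequality give $\sigma[v(T)]\le C'\varrho/\nu$, with $C'$ independent of $T$. Since $\nu\ge\frac12e^{\beta T/n}$, the claim follows as $\lambda\uparrow\Lambda_N$.

(ii) Here $\Lambda>0$ by Proposition \ref{prop:rates}. Theorem \ref{thm:uniform} covers $N\ge M$, and Proposition \ref{prop:captureN} covers the finitely many other values.

(iii) Here $\Lambda=0$, so \eqref{eq:LN} and (i) give $0<\Lambda_N\le|P(0)|/(N-1)$. By Proposition \ref{prop:lower},
\[
T_N\ge\frac{N-1}{|P(0)|}\log\frac R{12\eps}.
\]
The upper bound is Proposition \ref{prop:captureN} with $r=\eps$.
\end{proof}

\begin{remark}[Location and persistence of consensus]\label{rmk:hold}
Since $\frac d{dt}m_1[v]=m_1[u]$, no open-loop control can fix the location of the consensus. One measurement of the first moment is enough to do so, because a common input translates the whole solution.

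If $P(0)>0$, the control may be switched off at a time $t_*+j$ with $j$ large. Lemma \ref{lem:max} with $\gamma=P(0)/2$ then gives exponential convergence for all later times. If $P(0)<0$, consensus can be revisited but not held. Indeed, the divergence \eqref{eq:div} is then bounded below by a positive constant near consensus. For a fixed control, the initial data that eventually stay in a small neighbourhood of consensus therefore form a null set.
\end{remark}

\begin{remark}[A condition at infinity is needed]
Let $F(x)=-x+F_0(x)$ with $F_0$ bounded, and suppose that $P(0)>0$, so that $\Lambda>0$. The centred difference $y$ of two solutions with the same control satisfies $\dot y=y+e$ with $\|e\|\le2\sup|F_0|$. It diverges if $\sigma[y(0)]>2\sup|F_0|$. So Theorem \ref{thm:uniform} fails for large $R$ if \eqref{B} is simply dropped.
\end{remark}

\section{Second-order dynamics}\label{sec:CS}
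We turn to the Cucker--Smale system
\begin{equation}\label{eq:CS}
\dot x=v,\qquad \dot v=\int P(x-x_*)(v_*-v)\,d\omega_*+u,
\end{equation}
under the assumption
\begin{equation}\label{C}\tag{\textbf C}
P\in C^1(\R^d)\text{ is radial},\qquad 0\le P\le P(0)=:\bar p,\qquad\bar p>0,\qquad \lim_{|x|\to\infty}P(x)=0 .
\end{equation}
Compactly supported kernels are allowed. Solutions are global because $P$ is bounded.

The mechanism differs from that of Section \ref{sec:free}. A subgroup that runs quickly around a closed curve gives the others an impulse, and this impulse does not vanish as the speed grows. Related constructions for singular interactions, where the state is known, appear in \cite{DG,MNR}. Step 2 below is the alternating-gradient principle \cite{Courant}, or the symmetric product of \cite{Bullo}. Step 3 is a saturation argument in the spirit of \cite{AS}. Flocking in a harmonic potential is studied in \cite{ST}, and the invariant used in dimension one is that of \cite{HKPZ}.

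\begin{thm}[Flocking without measurements]\label{thm:CS}
Assume \eqref{C}.
\begin{enumerate}
\item[(i)] Let $d\ge2$, $R>0$ and $0<\lambda<\bar p/2$. There is a constant $C$ such that, for each $T\ge1$ and $p_1\in(0,1)$, some smooth signal $U:[0,T]\to\R^d$ has the following property. For every population and every subgroup $\Omega_1$ of mass $p_1$, the control $u=U(t)\mathbf 1_{\Omega_1}$ gives
\begin{equation}\label{eq:CSdecay}
\|x(T)-m_1[x(T)]\|+\|v(T)-m_1[v(T)]\|\le Ce^{-\lambda T}
\end{equation}
whenever $\|x^0-m_1[x^0]\|\le R$ and $\|v^0-m_1[v^0]\|\le R$. If $T$ is large and $u=0$ after $T$, the velocities align exponentially and the diameter stays bounded.
\item[(ii)] For $N\ge2$ agents and $\lambda>\bar p/2$, \eqref{eq:CSdecay} cannot hold for all $T$, even with individual open-loop signals.
\item[(iii)] Let $d=1$ and $\int_0^\infty P<\infty$. For every open-loop control and every $v^0$, the solutions starting from $(0,v^0)$ and $(0,-v^0)$ satisfy
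\[
\max_\pm\sigma[v^\pm(t)]\ge\sigma[v^0]-\int_0^\infty P(y)\,dy\qquad\text{for all }t\ge0 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
(i) In this proof a loop is a smooth curve $\xi$ in $\R^d$ that vanishes near the ends of its time interval, and $U=\ddot\xi$. Put
\[
z=x-\xi\mathbf 1_{\Omega_1}-m_1[x^0]-t\,m_1[v^0],\qquad w=\dot z,\qquad\chi=\mathbf 1_{\Omega_1}(\omega)-\mathbf 1_{\Omega_1}(\omega_*).
\]
Then $z$ and $w$ have mean zero, and
\begin{equation}\label{eq:zw}
\dot w=-\int P(z-z_*+\chi\xi)\,(w-w_*+\chi\dot\xi)\,d\omega_* .
\end{equation}
Define $\cL z=\int|\chi|(z-z_*)\,d\omega_*$, so that $\|\cL z\|\le2\|z\|$. A mean-zero configuration is the sum of three mean-zero parts: one supported in $\Omega_1$, one supported in its complement, and one constant on each of these two sets. The operator $\cL$ multiplies these parts by $1-p_1$, $p_1$ and $1$, respectively. Hence, on mean-zero configurations,
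\begin{equation}\label{eq:minpoly}
(\cL^2-1)(\cL^2-p_1^2)(\cL^2-(1-p_1)^2)=0 .
\end{equation}

Let $K$ be a polynomial in $\cL$ with $d\times d$ matrix coefficients. We call $K$ a \emph{kick} if, for all $R',\eps>0$, some loop of duration at most $\eps$ realizes the map $(z,w)\mapsto(z,w+Kz)$ with error at most $\eps$ on $\{\|z\|,\|w\|\le R'\}$. The loop must work for all populations with $|\Omega_1|=p_1$. Sums of kicks are kicks, and so are coefficientwise limits of kicks of bounded degree. Let $\mathcal V$ be the vector space of those $K$ all of whose real multiples are kicks. We show that $\Id\in\mathcal V$.

\emph{Step 1: $E_{lm}\cL\in\mathcal V$ for $l\ne m$}, where $E_{lm}=e_l\otimes e_m$. Let $\Gamma$ be a closed polygon through $0$, parametrized smoothly by stopping at its corners. Traverse it in time $h$. The integral $\int|\dot\xi|\,dt$ does not depend on $h$. By \eqref{eq:zw}, $w$ stays bounded as $h\to0$, and $z$ changes by $O(h)$. Since $P$ is even,
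\[
w(h)=w(0)-\int\chi\,f_\Gamma\big(\chi(z-z_*)\big)\,d\omega_*+O(h),\qquad f_\Gamma(y)=\oint_\Gamma P(y+\xi)\,d\xi .
\]
It therefore suffices to approximate $y\mapsto-sE_{lm}y$, for any $s\in\R$, locally uniformly by fields $f_\Gamma$.

These fields form an additive group, by concatenation and reversal of curves. Consider a square of side $\eps$ at a point $y_0$, parallel to $e_l$ and $e_m$. Join it to $0$ by a segment traversed in both directions. By Green's formula its field is
\[
\pm\eps^2(\partial_mP\,e_l-\partial_lP\,e_m)(y+y_0)+o(\eps^2).
\]
Traverse the square $\lfloor c\eps^{-2}\rfloor$ times, with $c>0$ arbitrary, and let $\eps\to0$. This shows that the closure of the group contains $\partial_m\psi\,e_l-\partial_l\psi\,e_m$ for every $\psi$ in the linear span of the translates of $P$. If this span is dense in $C^1_{\rm loc}(\R^d)$, the choice $\psi=-sy_m^2/2$ finishes the step.

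Suppose that the span is not dense. Then $\Sigma*P=0$ for some nonzero distribution $\Sigma$ of compact support. The entire function $\hat\Sigma$ vanishes on the support of the tempered distribution $\hat P$, which is rotation invariant. On some line through $0$ the zeros of $\hat\Sigma$ are isolated. Hence $\operatorname{supp}\hat P$ meets a small ball around $0$ at most in the origin. Take a nonzero Schwartz function $\phi\ge0$ with $\hat\phi$ supported in this ball. Then $P*\phi$ is a polynomial that tends to $0$ at infinity, so it vanishes. This is impossible, since $P\ge0$ and $P\not\equiv0$.

\emph{Step 2: if $K\in\mathcal V$, then $-K^2$ is a kick.} Apply the ideal kick $K/\sqrt h$, let the system evolve freely for a time $h$, and apply $-K/\sqrt h$. During the flight $\|w\|=O(h^{-1/2})$, so alignment changes $w$ by $O(\sqrt h)$. The final state is
\[
z_1=z+\sqrt h\,Kz+O(h),\qquad w_1=w+\frac{K(z-z_1)}{\sqrt h}+O(\sqrt h)=w-K^2z+O(\sqrt h).
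\]
For fixed $h$ the three maps are Lipschitz on bounded sets, uniformly in the population. The two ideal kicks can thus be replaced by sufficiently accurate loops.

\emph{Step 3: $\Id\in\mathcal V$.} Let $K\in\mathcal V$ and $E=E_{lm}\cL$ with $l\ne m$, so that $E^2=0$. By Step 2,
\[
-(s\eps^{-1}E+\eps K)^2=-s(EK+KE)-\eps^2K^2
\]
is a kick for all $s\in\R$ and $\eps>0$. Letting $\eps\to0$ gives $EK+KE\in\mathcal V$. With $E=E_{lm}\cL$, this operation takes $E_{ml}\cL^{2j-1}$ to $(E_{ll}+E_{mm})\cL^{2j}$. With $E=E_{ml}\cL$, it takes the latter to $2E_{ml}\cL^{2j+1}$. By induction and summation over $l\ne m$, we find $\cL^{2j}\in\mathcal V$ for all $j\ge1$. The polynomial in \eqref{eq:minpoly} has a nonzero constant term, so $\Id\in\mathcal V$.

\emph{Step 4: focusing and damping.} We first use ideal kicks. Fix $h\le1/2$, apply the kick $-\Id/h$, and let the system evolve freely for a time $h$. By Lemma \ref{lem:max}, $\|w\|\le2R/h$ during the flight. Thus $\|\dot w\|\le4\bar pR/h$, and
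\[
\|z(h)\|\le(1+2\bar p)Rh .
\]
On $[h,T]$ consider the system with a harmonic force,
\begin{equation}\label{eq:trap}
\dot z=w,\qquad\dot w=-\Big(h^{-4}+\frac{\bar p^2}4\Big)z-\int P(z-z_*)(w-w_*)\,d\omega_* .
\end{equation}
Since $w$ has mean zero, the complex variable $\zeta=w+(\bar p/2+ih^{-2})z$ satisfies
\[
\dot\zeta=\Big(-\frac{\bar p}2+ih^{-2}\Big)\zeta+e,\qquad\|e\|\le2\|w\|\sup_{|y|\le2\|z\|}|P(y)-\bar p| .
\]
For small $h$ we have $\|z\|\le h^2\|\zeta\|$ and $\|w\|\le2\|\zeta\|$. Moreover $\|\zeta(h)\|\le C_0/h$, with $C_0$ independent of $h$. While $\|\zeta\|\le2C_0/h$ we have $\|z\|\le2C_0h$. We can therefore fix $h$, depending only on $P$, $R$ and $\lambda$, so that $\|e\|\le(\bar p/2-\lambda)\|\zeta\|$ in this region. It follows that
\[
\|\zeta(t)\|\le(C_0/h)\,e^{-\lambda(t-h)}\qquad\text{for all }t\ge h .
\]

The two vector fields that make up \eqref{eq:trap} are Lipschitz on bounded sets, uniformly in the population. By Lie--Trotter splitting, the flow on $[h,T]$ is uniformly approximated by finitely many kicks, each a multiple of $\Id$ and each followed by a free flight. Replace all kicks by accurate loops, and shorten the last flight by their total duration. The total error can be made smaller than $e^{-\lambda T}$, which proves \eqref{eq:CSdecay}.

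Finally, choose $r_0>0$ with $P\ge\bar p/2$ on $\{|y|\le2r_0\}$. After time $T$, and while $\|z\|\le r_0$, Lemma \ref{lem:max} shows that $\|w\|$ decays at the rate $\bar p/2$. Hence $\|z(t)\|\le\|z(T)\|+2\|w(T)\|/\bar p$, which stays below $r_0$ if $T$ is large.

(ii) Put $n=d(N-1)$. The centred phase space has dimension $2n$, and the divergence on it is $-\frac dN\sum_{i\ne j}P(x_i-x_j)\ge-n\bar p$. The image of the initial set has volume at least $ce^{-n\bar pT}$. A ball containing it has radius at least $c'e^{-\bar pT/2}$.

(iii) Let $\Phi(y)=\int_0^yP$ and $\Psi=\int\Phi(x-x_*)\,d\omega_*$. By \eqref{eq:CS}, $\frac d{dt}(v+\Psi)=u$. Subtracting the two solutions gives $2v^0=v^+-v^-+\Psi^+-\Psi^-$. The claim follows because $\sigma$ is a seminorm and $\sigma[\Psi^\pm]\le\sup|\Phi|=\int_0^\infty P$.
\end{proof}

\section{Examples}\label{sec:ex}
We evaluate the criteria on the three types of model simulated in \cite{AHKS}, and on two repulsive forces.

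\subsection{Example 1: Opinion formation}
Let $P\ge0$ be a nonzero $C^1$ bounded-confidence kernel, compactly supported and nonincreasing in $|x|$. Then (B1) holds and $\kappa=P+x\cdot\nabla P/d\le P(0)$. Hence $\Lambda_N=\Lambda=P(0)$. By Theorem \ref{thm:uniform} and Remark \ref{rmk:hold}, one campaign of finite duration, addressed to finitely many arbitrarily chosen balanced groups, leads every opinion profile of bounded spread to consensus. The spread may be much larger than the confidence radius. The discontinuous kernel of \cite{HK} does not satisfy \eqref{A} and is not covered.

\subsection{Example 2: Cucker--Smale dynamics}
For $P(x)=(1+|x|^2)^{-2}$ and $d=1$ we have $\int_0^\infty P=\pi/4$. By Theorem \ref{thm:CS}(iii), no single open-loop control aligns all initial data in a ball that allows a larger velocity deviation. The one-dimensional test in \cite{AHKS} has a standard deviation of about $2.5$, and for data of this size some measurement is unavoidable. With the same kernel in the plane, one signal applied to one subgroup is enough. For finite $N$ that subgroup may be a single agent.

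\subsection{Example 3: Aggregation dynamics}
The kernel $P(x)=|x|^2-1$ makes consensus unstable and produces a ring. Here $\kappa=(1+2/d)|x|^2-1$, so (B2) holds and $\Lambda=\infty$. Consensus can be approached at any exponential rate, along a periodic sequence of times, without measurements. The attraction--repulsion kernel $P(x)=9-(0.1+|x|^2)^{-1}$ of \cite{AHKS} also satisfies (B2). It has $P(0)=-1$, and $\Lambda\ge9$ because $\kappa\to9$ at infinity.

\subsection{Example 4: Pure repulsion}
Let $F=\nabla W$ with $W$ a radial Schwartz function. Then (B1) holds and $\hat\kappa=-|k|^2\hat W/d$. For $W=e^{-|x|^2}$ we have $\hat\kappa\le0$, so $T_N$ is of order $N$. For $W=e^{-|x|^4}$ the kernel $P=-4|x|^2e^{-|x|^4}$ is also repulsive at every positive distance. However, $\kappa(0)=0$ forces $\int\hat\kappa=0$, so $\hat\kappa$ takes positive values. Thus $\Lambda>0$ and $T_N$ is bounded.

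\paragraph{Concluding remarks.} For the radial models considered here, the best exponential rate at which an unknown population can be brought to consensus is the rate at which its interaction can contract volume. In first-order dynamics, measurements add to this rate only their information content per degree of freedom. The constructions require the kernel and a bound on the initial spread. We have not estimated the amplitude of the signals or the constants in the capture time, and we make no claim about a quadratic cost. In Section \ref{sec:CS} the amplitude also depends on $T$. The trade-off between control energy and information, which would connect these results to the update rules of \cite{AHKS}, remains open. So do the cases of non-radial kernels and of net repulsion at long range.

\end{document}
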